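# THE MINIMAX RATE OF LOCALLY PRIVATE DATA INTEGRATION FOR QUANTILE REGRESSION: SITES, SHIFTS AND ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A site that collects data under local differential privacy (LDP) can adapt its queries to its own earlier answers, but it hears from other sites only at a few synchronizations. We determine what this costs in linear quantile regression. For any number of sites, with site-specific sample sizes, privacy levels, distributions and bounds on parameter shift, and for every fixed number of communication rounds, we find the minimax risk up to constants. The result is non-asymptotic and has no logarithmic gaps. With Lipschitz conditional densities and equal sites, one-shot integration attains the pooled rate exactly when the number of sites is at most of the order of the effective site size. Beyond that point every method loses a polynomial factor. With $d$ covariates, we find the exact number of rounds needed to restore the pooled rate in all configurations, and it is $\log_2 d+O(1)$. We also show that a source whose shift exceeds the error attainable without it can still improve the rate polynomially. The optimal protocol uses one bit per private user.

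## 1 INTRODUCTION

**Motivation.** Quantiles of incomes, losses and waiting times are often estimated from records that must be randomized before anyone sees them. Randomization reduces the effective sample size, which makes it attractive to borrow from other sites. The paper *Privacy-aware data integration for enhanced quantile inference under heterogeneity* (Anonymous, n.d.) proposes a way to do so. Each site runs private stochastic gradient descent (SGD) at its own privacy level, and a server averages the results once, giving little weight to shifted sources. That paper proves asymptotic normality for a scalar quantile and a fixed number of sites. It leaves a diverging number of sites and non-asymptotic guarantees open, and it does not compare its estimator with the best possible one. We take up the underlying question for conditional quantiles:

> How accurately can any procedure estimate the target quantile function from many private, heterogeneous sites, and how often must the sites communicate?

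**Challenges.** Without privacy, the sites could send all their records at once. Under LDP, a user answers a single question, which must be chosen before the other sites' answers are known. The quantile score is discontinuous across an unknown hyperplane, so a good question depends on the parameter being estimated. An optimal protocol must therefore collect reports from which the score can be recovered at a hyperplane that is identified only later.

The lower bound has a different difficulty. The usual contraction inequalities for LDP hold under unlimited sequential interaction, so they cannot detect a shortage of rounds. A sharp bound must allow arbitrary interaction inside each site and still show that some information stays hidden after every synchronization.

**Contributions.** We answer the question for linear quantile regression with $d\ge1$ private covariates.

- We show that the minimax squared error after $R$ rounds is of order $\rho_R^2$, where $\rho_R$ is given by the scalar recursion (3.2). The constants do not depend on the number of sites, their sizes or their shift bounds.
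- For the upper bound, we construct a one-bit report from which the server can estimate the smoothed score at every parameter value. In one-shot integration, a small site of effective size $m_k\ge1$ receives weight of order $m_k^{1+d/2}$, where inverse-variance weighting would give $m_k$.
- For the lower bound, we hide a sequence of perturbations in thin slabs, each positioned by the previous ones. We prove that each round uncovers at most one more of them. This gives the exact exponent for every number of rounds.

Section 2 reviews earlier work, and Section 3 gives the model and the protocol. Section 4 states the results, and Section 5 works through examples. Appendices A and B contain all lemmas and proofs.

## 2 RELATED WORK

**Data integration.** Averaging local estimators is known to fail when the machines are too numerous (Zhang et al., 2013; Volgushev et al., 2019). Those limitations concern particular estimators, whereas ours apply to every private protocol. Salehkaleybar et al. (2021) study one-shot learning of smooth losses under a bit budget. We borrow their idea of describing the gradient on a neighbourhood of a local pilot estimate. Minimax rates with a trusted curator at each site are studied by Cai et al. (2024), Li et al. (2024) and Auddy et al. (2026). Under LDP, Cai et al. (2025) analyze federated quantile SGD, and Cai et al. (2026) allow a slowly growing number of parallel chains.

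**Local differential privacy (LDP).** Duchi et al. (2018) developed the basic minimax theory. Fully sequential procedures attain the root-$N$ rate for quantiles (Liu et al., 2023) and for quantile regression (Liu & Hu, 2026). In one dimension, Aamand et al. (2025) prove a logarithmic separation between adaptive and non-adaptive quantile protocols. Liu et al. (2026) find the rate $(\log N)^2/N$ for the whole distribution function.

For general convex losses without interaction, Smith et al. (2017) and Wang et al. (2020) give upper bounds, and Dagan & Feldman (2020) give exponential lower bounds in high dimension. Joseph et al. (2020) separate $R$ from $R+1$ rounds using pointer chasing. Butucea et al. (2023) find different interactive and non-interactive rates for a quadratic functional. To our knowledge, no published work gives the minimax rate of private quantile regression for a prescribed number of sites and rounds.

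Several of our tools are classical. They include smoothing of the quantile score (Horowitz, 1998), random Fourier features (Rahimi & Recht, 2007), and the $L^2$ smoothing property of the Radon transform (Natterer, 1986). Averaging a channel's information over many perturbations follows Duchi et al. (2018) and Acharya et al. (2020). Instances that reveal one layer per round are familiar from parallel optimization (Nemirovski, 1994).

## 3 METHODOLOGY

### 3.1 PROBLEM DESCRIPTION

There are sites $k=0,\dots,K$, and site $0$ is the target. Site $k$ has $n_k\ge1$ users, each holding a record $(X,Y)\in[-1,1]^d\times\mathbb R$ with law $P_k$. All records are independent. Fix $d\ge1$, $\tau\in(0,1)$, $s\ge1$ and $L\ge1$. Write $\tilde x=(1,x)$ and $\Theta=[-1,1]^{d+1}$.

**Assumption 1** (Site distributions). *For each $k$, the conditional distribution function $F_k(y\mid x)$ satisfies the following.*

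1. *$F_k(\tilde x^\top\theta_k\mid x)=\tau$ for some $\theta_k\in\Theta$ and all $x$.*
2. *$\mathbb E_k\tilde X\tilde X^\top\succeq L^{-1}\mathrm{Id}$, and the conditional density is at least $L^{-1}$ on $|y|\le d+1$.*
3. *$\|F_k(\cdot\mid x)\|_{C^s}\le L$ for all $x$.*

The $C^s$ norm is the largest supremum norm of the derivatives of order $0,\dots,\lceil s\rceil-1$, plus the Hölder constant of the last one with exponent $s-\lceil s\rceil+1$. Thus $s=1$ means a bounded density. The case $s=2$ means a Lipschitz density, which is the smoothness assumed by Anonymous (n.d.).

**Assumption 2** (Shift bounds). *$\|\theta_k-\theta_0\|\le b_k$ for given numbers $b_k\in[0,\infty]$, with $b_0=0$.*

Let $\mathcal M$ be the set of tuples $(P_0,\dots,P_K)$ satisfying both assumptions. The covariate and error distributions may differ between sites.

**Definition 1** (LDP). *A channel $Q$ is $\epsilon$-LDP if $Q(E\mid x,y)\le e^\epsilon Q(E\mid x',y')$ for all events $E$ and all pairs of records.*

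We describe the budget $\epsilon_k>0$ by the response rate $r_k=\tanh(\epsilon_k/2)$. Fix $\bar r<1$. Each site is either *private*, with $r_k\le\bar r$, or *open*, with $r_k=1$ and no privacy constraint. The *effective size* of site $k$ is
$$m_k=n_kr_k^2.$$

**Definition 2** ($R$-round protocol). *Each user reports at most once, through an $\epsilon_k$-LDP channel. In each of $R$ rounds, every site queries some of its users one after another. Whether to query another user, and through which channel, may depend on public randomness, on all reports from earlier rounds, and on the same site's earlier reports in the current round. The estimator is a function of all reports and the public randomness.*

Reports take values in arbitrary standard Borel spaces, so message length is unrestricted. Running local chains and then averaging is a one-round protocol. When all $n_k=1$, Definition 2 is the usual model of sequential LDP with $R$ rounds.

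### 3.2 EFFECTIVE INFORMATION

Suppose that $\theta_0$ is publicly known to accuracy $\rho$ and that we want accuracy $\delta$. Controlling the smoothing bias requires resolving the score at bandwidth $\delta^{1/s}$. A private site knows the hyperplane only to accuracy $\rho\wedge m_k^{-1/2}$, and it loses information if this exceeds the bandwidth. Define
$$
D_k(\delta,\rho)=\begin{cases}\min\Big\{1,\dfrac{\delta^{1/s}}{\rho\wedge m_k^{-1/2}}\Big\}^{d},&k\text{ private},\\[2mm]1,&k\text{ open},\end{cases}
\qquad
I(\delta,\rho)=\sum_{k:\,b_k\le\delta}m_kD_k(\delta,\rho).\tag{3.1}
$$
Then set
$$
\rho_0=1,\qquad \rho_j=1\wedge\inf\{\delta>0:\ \delta^2I(\delta,\rho_{j-1})\ge1\}.\tag{3.2}
$$
The function $I$ is bounded, nondecreasing and right-continuous in $\delta$, and nonincreasing in $\rho$. Hence $1=\rho_0\ge\rho_1\ge\dots>0$, and for $j\ge1$,
$$
\rho_j^2\sum_{k:\,b_k<\rho_j}m_kD_k(\rho_j,\rho_{j-1})\le1,
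\qquad
\rho_j^2I(\rho_j,\rho_{j-1})\ge1\ \text{ if }\rho_j<1.\tag{3.3}
$$

### 3.3 WEIGHTED SCORE ESTIMATOR

For $a\in[-1,1]$, let $\mathrm{RR}_r(a)$ be a random sign that equals $1$ with probability $(1+ra)/2$. Let $e_0,\dots,e_d$ be the coordinate vectors. Public random choices are drawn afresh for each user.

**Local pilots.** Each private site with $m_k>1$ runs projected SGD on $\lfloor n_k/2\rfloor$ users, starting at zero. At step $t$, with current iterate $\theta$, it draws a uniform coordinate $l$ and receives
$$Z=\mathrm{RR}_{r_k}\big(\tilde x_l\{\mathbf 1(y\le\tilde x^\top\theta)-\tau\}\big).$$
It then replaces $\theta$ by the projection onto $\Theta$ of $\theta-(2L^2/t)(d+1)e_lZ/r_k$. The last iterate is the site's pilot.

**One-bit reports.** Fix a smooth function $H$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, with $\int t^lH'(t)\,dt=0$ for $1\le l\le\lceil s\rceil$. The smoothed score is
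$$S_h(\theta;x,y)=\tilde x\big\{H\big((\tilde x^\top\theta-y)/h\big)-\tau\big\}.$$
Given a center $\tilde\theta$ and a width $w\ge h$, put
$$J=w/h,\qquad t=(y-\tilde x^\top\tilde\theta)/w,\qquad v=(\theta-\tilde\theta)/w.$$
Fix a smooth, compactly supported function $\chi$ that equals $1$ on $[-1,1]^d$. Then
$$
S_h(\theta;x,y)=\tilde x\{H(-t)-\tau\}+\Phi_v(x,t),\qquad
\Phi_v(x,t)=\chi(x)\tilde x\big\{H(J(\tilde x^\top v-t))-H(-t)\big\}.\tag{3.4}
$$
Let $p_J$ be the probability density on $\mathbb R^{d+1}$ proportional to $(1+\|\zeta\|)^{-3/2}(1+\|\zeta\|/J)^{-d}$. Write $\mathcal F\Phi(\zeta)=\int e^{-\mathrm i\zeta^\top u}\Phi(u)\,du$ and $C_H=1+\|H\|_\infty$. A public fair coin selects one of two queries.

- *Heads.* Draw a uniform coordinate $l$. The user sends $Z=\mathrm{RR}_r(\tilde x_l\{H(-t)-\tau\}/C_H)$. The server sets $\xi(\theta)=2(d+1)C_He_lZ/r$.
- *Tails.* Draw $\zeta\sim p_J$ and a uniform phase $\varphi\in[0,2\pi]$. The user sends $Z=\mathrm{RR}_r(\cos\{\zeta^\top(x,t)+\varphi\})$. The server sets
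$$\xi(\theta)=\frac{4Z}{r(2\pi)^{d+1}p_J(\zeta)}\,\mathrm{Re}\{e^{-\mathrm i\varphi}\mathcal F\Phi_v(\zeta)\}.$$

Neither query involves $\theta$, so the server can evaluate $\xi(\theta)$ at every $\theta$ after the round has ended.

---

**Algorithm 1** Private integration in $R$ rounds

---

**Input:** $\{n_k,r_k,b_k\}$, $\tau$, $s$, $L$, $R$. **Output:** $\widehat\theta=\widehat\theta^{(R)}$.

**Initialization:** Set $\widehat\theta^{(0)}=0$. Divide the non-pilot users among the rounds as in Lemma A.3. Compute the local pilots at the start of round 1.

**For** $j=1,\dots,R$, put $\delta=\rho_j$ and $h=\delta^{1/s}$. If $\delta\ge1/(3R)$, set $\widehat\theta^{(j)}=0$. Otherwise:

1. The participants are the users assigned to round $j$ at sites with $b_k\le\delta$.
2. A private site uses the width $w_k=h\vee(\rho_{j-1}\wedge m_k^{-1/2})$. Its center $\tilde\theta_k$ is its pilot if $m_k^{-1/2}<\rho_{j-1}$, and $\widehat\theta^{(j-1)}$ otherwise. Each of its participants $i$ sends a one-bit report, which gives $\xi_i$.
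3. A participant $i$ at an open site sends the record, and $\xi_i(\theta)=S_h(\theta;X_i,Y_i)$.
4. For a participant $i$ at site $k$, put $\iota_i=r_k^2D_k(\delta,\rho_{j-1})$ and $\lambda_i=\iota_i/\sum_{i'}\iota_{i'}$. Form $\widehat G=\sum_i\lambda_i\xi_i$.
5. Let $(\bar\theta,\bar w)$ be the pair $(\tilde\theta_k,w_k)$ of smallest width among the participating private sites. If there is none, use $(\widehat\theta^{(j-1)},h\vee\rho_{j-1})$. Set
$$\widehat\theta^{(j)}\in\arg\min_{\theta\in\Theta\cap\delta\mathbb Z^{d+1}}\Big\{\frac{\|\widehat G(\theta)\|}{\delta}+\frac{\|\theta-\bar\theta\|}{\bar w}\Big\}.\tag{3.5}$$

---

## 4 THEORETICAL PROPERTIES

Constants $c,C$, and those implicit in $\asymp$ and $\lesssim$, depend only on $(d,s,\tau,L,\bar r,R)$. Constants $C_p$ may also depend on $p$.

**Proposition 4.1** (Differential privacy). *Algorithm 1 is an $R$-round protocol in which each user at a private site sends at most one $\epsilon_k$-LDP bit.*

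Indeed, both output probabilities of $\mathrm{RR}_{r_k}$ lie between $(1-r_k)/2$ and $(1+r_k)/2$, and the ratio of these bounds is $e^{\epsilon_k}$.

**Theorem 4.1** (Upper bound). *For every $p\ge1$ and every member of $\mathcal M$, Algorithm 1 satisfies*
$$\mathbb E\|\widehat\theta-\theta_0\|^p\le C_p\,\rho_R^p.$$

**Theorem 4.2** (Lower bound). *There is $L_0=L_0(d,s,\tau)$ such that the following holds for $L\ge L_0$. For every $R$-round protocol, every estimator $\check\theta$ and every coordinate $l$, some member of $\mathcal M$ satisfies*
$$\mathbb P\big(|\check\theta_l-\theta_{0,l}|>c\rho_R\big)\ge3/4.$$
*Together with Theorem 4.1, this gives*
$$\inf_{R\text{-round protocols},\ \check\theta}\ \sup_{\mathcal M}\ \mathbb E\|\check\theta-\theta_0\|^2\asymp\rho_R^2.$$

No relation between $K$ and the site sizes is required. The theorems also give the optimal order of finite-sample confidence intervals. By Markov's inequality, $\widehat\theta_l\pm(C_2/\alpha)^{1/2}\rho_R$ has coverage at least $1-\alpha$ throughout $\mathcal M$. Conversely, take any interval with coverage at least $1/2$ on $\mathcal M$ and apply Theorem 4.2 to its midpoint. At some member of $\mathcal M$, its length exceeds $2c\rho_R$ with probability at least $1/4$.

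We assume $L\ge L_0$ from now on, and solve the recursion for equal sites.

**Corollary 4.1** (Equal sites). *Suppose that all sites are private, with $m_k=m$ and $b_k=0$. Let $\mathcal N=(K+1)m>1$, and define $\gamma$ by $m\vee1=\mathcal N^\gamma$. The minimax risk after $R$ rounds is of order $\mathcal N^{-2a_R}$, where*
$$a_0=\frac\gamma2,\qquad a_j=\min\Big\{\frac12,\ \frac{s(1+da_{j-1})}{2s+d}\Big\}.\tag{4.1}$$
*In particular, for $m\ge1$ the one-round risk is of order*
$$\frac1{\mathcal N}\max\Big\{1,\frac{K+1}{m^{s-1}}\Big\}^{d/(2s+d)}.$$
*For $s=1$ and $m\ge1$, the $R$-round risk is of order $\mathcal N^{-1}(K+1)^{\{d/(d+2)\}^R}$.*

For Lipschitz densities, one-shot integration therefore attains the pooled rate exactly when $K\lesssim m$. No choice of local algorithm, weights or bias correction can move this threshold. If the densities are only bounded and $K\to\infty$, no fixed number of rounds attains the pooled rate.

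For general configurations, the pooled benchmark is obtained by replacing every $D_k$ by one:
$$\rho_\star=1\wedge\inf\Big\{\delta>0:\ \delta^2\sum_{k:\,b_k\le\delta}m_k\ge1\Big\}.$$

**Corollary 4.2** (Number of rounds). *Let $s=2$. Put $R^\star(d)=2$ for $d\le4$, and*
$$R^\star(d)=1+\left\lceil\frac{\log\{(d+4)/8\}}{\log\{2d/(d+4)\}}\right\rceil=\log_2d+O(1)\qquad\text{for }d\ge5.$$
*If $R\ge R^\star(d)$, the minimax risk is of order $\rho_\star^2$ for every configuration of sites. If $R<R^\star(d)$, it exceeds $\rho_\star^2$ by a positive power of $N$ for $N$ unshifted private sites with one user each and a fixed common response rate.*

Thus two rounds suffice exactly for $d\le4$, three for $d\le16$, and four for $d\le45$.

## 5 EXAMPLES

The following are exact consequences of Section 4 with $s=2$.

**The value of a round.** Table 1 shows that each round up to $R^\star(d)$ improves the risk by a power of $N$.

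| $d$ | $R=1$ | $R=2$ | $R=3$ | $R=4$ |
|---|---|---|---|---|
| 1 | 4/5 | 1 | 1 | 1 |
| 4 | 1/2 | 1 | 1 | 1 |
| 8 | 1/3 | 7/9 | 1 | 1 |
| 16 | 1/5 | 13/25 | 1 | 1 |
| 28 | 1/8 | 11/32 | 93/128 | 1 |

Table 1: The exponent $2a_R$ in the minimax risk $N^{-2a_R}$, for $N$ unshifted single-user sites with $r_k=1/2$.

**The value of a biased source.** Take $d=8$ and $R=2$ in Table 1, so that the optimal error is of order $N^{-7/18}$. Add one private source with effective size of order $N^{1/2}$ and shift bound $N^{-1/4}$. This source holds a vanishing share of the information, and its shift may far exceed the error already attainable.

Nevertheless, (3.2) now gives $\rho_1\lesssim N^{-1/4}$ and hence $\rho_2\asymp N^{-1/2}$. The source has zero weight in the last round. It improves the rate by telling the other sites where to aim their queries.

**A scalar quantile.** Suppose there are no covariates, the site quantiles lie in $[-1,1]$, and the densities are Lipschitz and bounded below on $[-2,2]$. Each user can append an independent uniform covariate, which places the problem in our model with $d=1$. Two rounds then attain error $O(\rho_\star)$ for any number of sites.

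## 6 CONCLUDING REMARK

One recursion determines how site sizes, privacy levels, shifts and communication limit private quantile regression. The result has several limits. The protocol uses $s$, $L$ and the bounds $b_k$. The lower bound applies equally when these are unknown, but we have not determined the additional cost of adapting to them. The constants depend on $d$ and $R$ and are not optimized, and the grid search in (3.5) is practical only for small $d$. Protocols that query the same private user repeatedly are outside our model.

## REFERENCES

Aamand, A., Boninsegna, F., Gentle, A., Imola, J., and Pagh, R. (2025). Lightweight protocols for distributed private quantile estimation. arXiv:2502.02990.

Acharya, J., Canonne, C., and Tyagi, H. (2020). Inference under information constraints I. *IEEE Trans. Inform. Theory*.

Anonymous (n.d.). Privacy-aware data integration for enhanced quantile inference under heterogeneity. Manuscript.

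Auddy, A., Peng, X., and Paul, S. (2026). Statistical limits and efficient algorithms for differentially private federated learning. arXiv:2605.18656.

Butucea, C., Rohde, A., and Steinberger, L. (2023). Interactive versus non-interactive locally differentially private estimation: two elbows for the quadratic functional. *Ann. Statist.*

Cai, L., Hu, Q., and Wu, S. (2025). Federated learning of quantile inference under local differential privacy. arXiv:2509.21800.

Cai, L., Hu, Q., and Wu, S. (2026). Asymptotic anytime-valid quantile inference under local differential privacy. arXiv:2609.21338.

Cai, T. T., Chakraborty, A., and Vuursteen, L. (2024). Optimal federated learning for nonparametric regression with heterogeneous distributed differential privacy constraints. Preprint.

Dagan, Y. and Feldman, V. (2020). Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*.

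Duchi, J., Jordan, M., and Wainwright, M. (2018). Minimax optimal procedures for locally private estimation. *JASA*.

Harvey, N., Liaw, C., Plan, Y., and Randhawa, S. (2019). Tight analyses for non-smooth stochastic gradient descent. *COLT*.

Horowitz, J. (1998). Bootstrap methods for median regression models. *Econometrica*.

Joseph, M., Mao, J., and Roth, A. (2020). Exponential separations in local differential privacy. *SODA*.

Li, M., Tian, Y., Feng, Y., and Yu, Y. (2024). Federated transfer learning with differential privacy. Preprint.

Liu, Y., Chang, X., and Hu, Q. (2026). Sharp critical rates for locally private distribution estimation. arXiv:2611.01289.

Liu, Y. and Hu, Q. (2026). Locally private online quantile regression: estimation and inference. arXiv:2607.05312.

Liu, Y., Hu, Q., Ding, L., and Kong, L. (2023). Online local differential private quantile inference via self-normalization. *ICML*.

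Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Nemirovski, A. (1994). On parallel complexity of nonsmooth convex optimization. *J. Complexity*.

Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.

Salehkaleybar, S., Sharifnassab, A., and Golestani, S. J. (2021). One-shot federated learning: theoretical limits and algorithms to achieve them. *JMLR*.

Smith, A., Thakurta, A., and Upadhyay, J. (2017). Is interaction necessary for distributed private learning? *IEEE S&P*.

Volgushev, S., Chao, S.-K., and Cheng, G. (2019). Distributed inference for quantile regression processes. *Ann. Statist.*

Wang, D., Gaboardi, M., Smith, A., and Xu, J. (2020). Empirical risk minimization in the non-interactive local model of differential privacy. *JMLR*.

Zhang, Y., Duchi, J., and Wainwright, M. (2013). Communication-efficient algorithms for statistical optimization. *JMLR*.

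## A TECHNICAL LEMMAS

**Notations.** A random variable $V$ has *bounded moments* if $\mathbb E|V|^p\le C_p$ for every $p\ge1$. We write $\operatorname{avg}_{\mathcal C}$ for the Lebesgue average over an axis-parallel cube $\mathcal C$. Put $\mu=L^{-2}$ and
$$G_k(\theta)=\mathbb E_k\big[\tilde X\{F_k(\tilde X^\top\theta\mid X)-\tau\}\big].$$
Assumption 1 gives $G_k(\theta_k)=0$ and, for $\theta,\theta'\in\Theta$,
$$\langle G_k(\theta)-G_k(\theta'),\theta-\theta'\rangle\ge\mu\|\theta-\theta'\|^2,\qquad\|G_k(\theta)-G_k(\theta')\|\le C\|\theta-\theta'\|.\tag{A.1}$$
We also have $\mathbb E_k[H((u-Y)/h)\mid x]=\int H'(t)F_k(u-ht\mid x)\,dt$. Taylor's formula therefore gives
$$\|\mathbb E_kS_h(\theta;X,Y)-G_k(\theta)\|\le Ch^s.\tag{A.2}$$

Lemmas A.1–A.3 serve the upper bound. The first uses a standard exponential-moment recursion for SGD; compare Harvey et al. (2019).

**Lemma A.1** (Pilots). *If $\tilde\theta$ is the pilot of site $k$, then $\sqrt{m_k}\,\|\tilde\theta-\theta_k\|$ has bounded moments.*

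*Proof.* The stochastic gradient has conditional mean $G_k$ and norm $B=(d+1)/r_k$. The step size is $\eta_t=2/(\mu t)$. Let $V_t$ be the squared distance of the $t$-th iterate from $\theta_k$. Projection does not increase this distance. By (A.1) and Hoeffding's lemma, for $\lambda>0$,
$$\mathbb E[e^{\lambda V_t}\mid\text{past}]\le\exp\{\lambda(1-2\mu\eta_t+2\lambda\eta_t^2B^2)V_{t-1}+\lambda\eta_t^2B^2\}.$$
Take $\lambda=at$ with $a=\mu^2/(4B^2)$. This gives
$$\mathbb Ee^{atV_t}\le e^{1/t}\,\mathbb Ee^{a(t-2)V_{t-1}}.$$
For $t=1$ the right side is at most $e$. For $t\ge2$, induction and Jensen's inequality bound it by $e^{1/t+(t-2)/(t-1)}\le e$. Finally, $m_k>1$ implies $\lfloor n_k/2\rfloor\ge n_k/3$, so $at\ge cm_k$ at the last step. ∎

**Lemma A.2** (Reports). *Let $\kappa=d+2$ and $\Lambda=1+\|\theta-\tilde\theta\|/w$. For every fixed record and every $\theta$,*
$$\mathbb E\xi(\theta)=S_h(\theta;x,y),\qquad\mathbb E\|\xi(\theta)\|^2\le Cr^{-2}J^d\Lambda^{2\kappa},\qquad\|\xi(\theta)\|\le Cr^{-1}J^d\Lambda^{\kappa}.$$

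*Proof.* The function $\Phi=\Phi_v$ is smooth and bounded by $C$. Its support is compact and has measure at most $C\Lambda$. The average of $2e^{-\mathrm i\varphi}\cos(a+\varphi)$ over $\varphi$ is $e^{\mathrm ia}$, so Fourier inversion and (3.4) give unbiasedness. On heads, $\|\xi\|\le C/r$. It remains to prove
$$\sup_\zeta\frac{\|\mathcal F\Phi\|}{p_J}\le CJ^d\Lambda^\kappa,\qquad\int\frac{\|\mathcal F\Phi\|^2}{p_J}\le CJ^d\Lambda^{2\kappa}.\tag{A.3}$$

Since $d\ge1$, the normalizing integral of $p_J$ is at most $CJ^{d-1/2}$. Hence
$$1/p_J(\zeta)\le CJ^{d-1/2}(1+\|\zeta\|)^{3/2}(1+\|\zeta\|/J)^d.\tag{A.4}$$

Consider a partial derivative of $\Phi$ of order $l$, with $1\le l\le\kappa$. The terms in which $H(J(\tilde x^\top v-t))$ is differentiated are at most $C(J\Lambda)^l$, and they vanish outside a set of measure $C/J$. The remaining terms sum to at most $C$ on a set of measure $C\Lambda$, and to zero elsewhere. Therefore
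$$\|\partial^l\Phi\|_{L^1}\le C\Lambda^lJ^{l-1},\qquad\|\partial^l\Phi\|_{L^2}^2\le C\Lambda^{2l}J^{2l-1}.\tag{A.5}$$
It follows that
$$\|\mathcal F\Phi(\zeta)\|\le C\Lambda^\kappa\min\{1,\ \|\zeta\|^{-1},\ J^{\kappa-1}\|\zeta\|^{-\kappa}\}.$$
Multiplying by (A.4), separately for $\|\zeta\|\le J$ and $\|\zeta\|>J$, proves the first bound in (A.3).

For the second bound, let $E(T)=\int_{\|\zeta\|>T}\|\mathcal F\Phi\|^2$, so that $E(0)\le C\Lambda$. For any translation $u$,
$$\|\Phi(\cdot+u)-\Phi\|_{L^2}^2\le C\|\Phi\|_\infty\|\nabla\Phi\|_{L^1}\|u\|\le C\Lambda\|u\|.$$
Average over $u\sim N(0,T^{-2}\mathrm{Id})$. By Plancherel's identity, the left side becomes a constant multiple of $\int(1-e^{-\|\zeta\|^2/(2T^2)})\|\mathcal F\Phi\|^2$. Thus $E(T)\le C\Lambda/T$. By (A.5), also $E(T)\le C\Lambda^{2\kappa}J^{2\kappa-1}T^{-2\kappa}$.

Now sum over the shells $T<\|\zeta\|\le2T$, for $T=1,2,4,\dots$. This gives
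$$\int\frac{\|\mathcal F\Phi\|^2}{p_J}\le CJ^{d-1/2}\Lambda^{2\kappa}\Big\{1+\sum_{T\le J}T^{1/2}+J^{1/2}\sum_{T>J}(T/J)^{d+3/2-2\kappa}\Big\}\le CJ^d\Lambda^{2\kappa}.\qquad∎$$

**Lemma A.3** (Allocation). *The non-pilot users can be assigned to rounds deterministically so that $\sum_i\iota_i\ge\rho_j^{-2}/(4R)$ in every round $j$ with $\rho_j<1/(3R)$.*

*Proof.* Assign the users independently and uniformly. At least half the users of each site are available. By (3.3), the sum for such a round has mean $M\ge\rho_j^{-2}/(2R)>9R/2$. Its variance is at most $M$, because $\iota_i\le1$. By Chebyshev's inequality, it falls below $M/2$ with probability at most $4/M<1/R$. A union bound shows that a suitable assignment exists. ∎

The remaining lemmas serve the lower bound. Fix a smooth function $g$ that is supported in $[-1,1]$, equals $1$ on $[-1/2,1/2]$, and has $\int t^lg(t)\,dt=0$ for $0\le l\le d$. To obtain one, correct the moments of a cutoff function by a smooth function supported in $(1/2,1)$. Put $\psi=g'$ and $\psi_h=h^{-1}\psi(\cdot/h)$. The vanishing moments and the boundedness of $\mathcal F\psi$ imply
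$$|\mathcal F\psi(\omega)|^2\le C|\omega|^d\qquad(\omega\in\mathbb R).\tag{A.6}$$

Let $Q$ be an LDP channel with response rate $r\le\bar r$, and let $\nu$ be its output law at one fixed record. Then $Q$ has a density $q(z\mid x,y)$ with respect to $\nu$ that satisfies $c\le q\le C$ and $|q-1|\le Cr$. Define
$$\Gamma_{Q,h}(\theta)=\int\Big\|\int_{[-1,1]^d\times\mathbb R}\{q(z\mid x,y)-1\}\,\tilde x\,\psi_h(y-\tilde x^\top\theta)\,dx\,dy\Big\|^2\nu(dz).$$
This measures the information that $Q$ carries about a perturbation in a slab of width $h$ around the hyperplane $\theta$.

**Lemma A.4** (One channel). *For every $h>0$ and every cube $\mathcal C$ of side $w$,*
$$\operatorname{avg}_{\mathcal C}\Gamma_{Q,h}\le Cr^2\min\{1,h/w\}^d.$$

*Proof.* The pointwise bound $\Gamma_{Q,h}\le Cr^2$ is immediate, so assume $h\le w$. Let $\theta_c$ be the center of the cube. Fix $z$ and a coordinate $l$, and put
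$$a(x,y)=\{q(z\mid x,y)-1\}\,\tilde x_l\,\mathbf 1\{x\in[-1,1]^d,\ |y-\tilde x^\top\theta_c|\le(d+2)w\}.$$
Then $\|a\|_{L^2}^2\le Cr^2w$. For $\theta=(\alpha,\beta)\in\mathcal C$, the $l$-th coordinate of the inner integral in $\Gamma_{Q,h}$ equals
$$T(\alpha,\beta)=\int a(x,y)\,\psi_h(y-\alpha-\beta^\top x)\,dx\,dy.$$
The Fourier transform of $T$ in $\alpha$ is $\mathcal F\psi(-h\omega)\,\mathcal Fa(-\omega\beta,\omega)$. Apply Plancherel's identity, substitute $\zeta=-\omega\beta$, and use (A.6):
$$\int_{\mathbb R^{d+1}}T^2=\frac1{2\pi}\iint\frac{|\mathcal F\psi(-h\omega)|^2}{|\omega|^d}\,|\mathcal Fa(\zeta,\omega)|^2\,d\zeta\,d\omega\le Ch^dr^2w.$$
Divide by $w^{d+1}$, sum over $l$, and integrate over $z$. ∎

**Lemma A.5** (One interactive site). *Let $\mathcal C$ be a cube with center $\theta_c$ and side $w\le(nr^2)^{-1/2}$. Suppose that $P_\theta=P_{\theta_c}+(\theta-\theta_c)^\top\dot P$ is a probability law for each $\theta\in\mathcal C$, where $\dot P$ is a vector of signed measures with total variation at most $C$. A site passes $n$ independent records from $P_\theta$ through LDP channels $Q_1,\dots,Q_n$ with response rate $r\le\bar r$, each chosen from the earlier reports. Then*
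$$\operatorname{avg}_{\theta\in\mathcal C}\ \mathbb E_\theta\sum_{t=1}^n\Gamma_{Q_t,h}(\theta)\le Cnr^2\min\{1,h/w\}^d.$$

*Proof.* The measures in $\dot P$ have total mass zero. The likelihood ratio of the reports under $\theta$ against $\theta_c$ is therefore $\prod_t\{1+(\theta-\theta_c)^\top W_t\}$, where
$$W_t=\frac{\int\{q_t(Z_t\mid\cdot)-1\}\,d\dot P}{\int q_t(Z_t\mid\cdot)\,dP_{\theta_c}}.$$
Under $\theta_c$, the $W_t$ are martingale differences with $\|W_t\|\le Cr$. Since $1+u\le e^u$, all these likelihood ratios are bounded by the single variable
$$\bar L=\sum_{\sigma\in\{-1,1\}^{d+1}}\exp\Big(\frac w2\,\sigma^\top\sum_tW_t\Big).$$
Hoeffding's lemma gives $\mathbb E_{\theta_c}\bar L\le2^{d+1}\exp(Cnr^2w^2)\le C$. The quantity in the lemma is at most
$$\mathbb E_{\theta_c}\Big[\bar L\sum_t\operatorname{avg}_{\mathcal C}\Gamma_{Q_t,h}\Big].$$
Now apply Lemma A.4 to each realized channel. ∎

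The last lemma is a standard stopping argument.

**Lemma A.6** (Stopped divergence). *Let $P$ and $P'$ be laws of $(Z_0,\dots,Z_T)$ under which $Z_0$ has the same distribution. Let $A_t$ be the Kullback–Leibler divergence of the conditional law of $Z_t$ under $P$ from that under $P'$, given the past. Put $A=\sum_{t\ge1}A_t$. Then, for every $a>0$,*
$$\mathrm{TV}(P,P')\le P(A>a)+\sqrt{2a}.$$

*Proof.* Let $P''$ use the transition of $P'$ at step $t$ if $A_1+\dots+A_t\le a$, and that of $P$ otherwise. The chain rule gives $\mathrm{KL}(P\|P'')\le a$, so $\mathrm{TV}(P,P'')\le\sqrt{a/2}$ by Pinsker's inequality. The measures $P'$ and $P''$ agree on the event $\{A\le a\}$. Hence
$$\mathrm{TV}(P',P'')\le P''(A>a)\le P(A>a)+\sqrt{a/2}.$$
The triangle inequality finishes the proof. ∎

## B PROOF OF THE MAIN THEORETICAL RESULTS

### B.1 PROOF OF THEOREM 4.1

We show by induction on $j$ that $\|\widehat\theta^{(j)}-\theta_0\|/\rho_j$ has bounded moments. This holds for $j=0$, and whenever $\rho_j\ge1/(3R)$, because $\Theta$ is bounded. Consider any other round and use the notation of Algorithm 1. Note that $\delta\le h\le\bar w\le w_k$.

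STEP 1 (Centers). For a participating private site, let
$$U_k=1+\|\tilde\theta_k-\theta_0\|/w_k.$$
If the center is $\widehat\theta^{(j-1)}$, then $U_k$ has bounded moments by the induction hypothesis. If it is the pilot, the same follows from Lemma A.1 and $b_k\le\delta\le w_k$. For the same reasons, $\|\bar\theta-\theta_0\|/\bar w$ has bounded moments. Set $U_k=1$ for open sites.

STEP 2 (The score at a fixed point). Let $k(i)$ be the site of participant $i$. Put
$$\bar G=\sum_i\lambda_iG_{k(i)},\qquad\Lambda(\theta)=1+\|\theta-\theta_0\|/\bar w.$$
By (A.1) and $b_{k(i)}\le\delta$, for $\theta\in\Theta$,
$$\mu\|\theta-\theta_0\|-C\delta\le\|\bar G(\theta)\|\le C\|\theta-\theta_0\|+C\delta.\tag{B.1}$$

Let $\mathcal H$ contain the reports and public draws of the pilot users and of all earlier rounds. Given $\mathcal H$, the $\xi_i(\theta)$ are independent. At a private site, $\iota_i=r_k^2(h/w_k)^d$ and $1+\|\theta-\tilde\theta_k\|/w_k\le U_k\Lambda(\theta)$. Write $B_i=\{U_{k(i)}\Lambda(\theta)\}^\kappa$. Lemma A.3 gives $\lambda_i\le4R\delta^2\iota_i$, so Lemma A.2 yields
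$$\mathbb E[\|\lambda_i\xi_i(\theta)\|^2\mid\mathcal H]\le C\lambda_i\delta^2B_i^2,\qquad\|\lambda_i\xi_i(\theta)\|\le C\delta^2B_i\le C\delta B_i.$$
Both bounds also hold at open sites, where $\xi_i$ is bounded and $\iota_i=1$.

Rosenthal's inequality states that independent centered vectors satisfy, for $p\ge2$,
$$\mathbb E\Big\|\sum_iW_i\Big\|^p\le C_p\Big\{\Big(\sum_i\mathbb E\|W_i\|^2\Big)^{p/2}+\sum_i\mathbb E\|W_i\|^p\Big\}.$$
Combined with Jensen's inequality for the weights $\lambda_i$, it bounds the conditional $p$-th central moment of $\widehat G(\theta)$ by $C_p\delta^p\sum_i\lambda_iB_i^p$. By (A.2), the conditional mean is within $Ch^s=C\delta$ of $\bar G(\theta)$. Taking expectations and using Step 1, we obtain
$$\mathbb E\|\widehat G(\theta)-\bar G(\theta)\|^p\le C_p\,\delta^p\Lambda(\theta)^{p\kappa}.\tag{B.2}$$

STEP 3 (The minimizer). Define
$$V=\max_{\theta\in\Theta\cap\delta\mathbb Z^{d+1}}\frac{\|\widehat G(\theta)-\bar G(\theta)\|}{\delta\,\Lambda(\theta)^\kappa\,(1+\|\theta-\theta_0\|/\delta)^{1/2}}.$$
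For $p>2(d+1)$, the sum of $(1+\|\theta-\theta_0\|/\delta)^{-p/2}$ over the grid is at most $C_p$. By (B.2), $V$ has bounded moments.

Some grid point lies within $C\delta$ of $\theta_0$. By (B.1), the criterion (3.5) at that point is at most
$$V_1=C(1+V)+\|\bar\theta-\theta_0\|/\bar w,$$
which has bounded moments. Hence $\|\widehat G(\widehat\theta^{(j)})\|\le\delta V_1$ and $\Lambda(\widehat\theta^{(j)})\le1+2V_1$.

Let $\mathcal E=\|\widehat\theta^{(j)}-\theta_0\|/\delta$. The lower bound in (B.1) gives
$$\mu\mathcal E\le C+V_1+V(1+2V_1)^\kappa(1+\mathcal E)^{1/2}.$$
Thus $(1+\mathcal E)^{1/2}$ is bounded by a polynomial in $V$ and $V_1$. So $\mathcal E$ has bounded moments, which completes the induction. ∎

### B.2 PROOF OF THEOREM 4.2

We give every site $n_k$ fresh users in each round and let unused users send a constant. This can only enlarge the class of protocols, and it makes the number of reports deterministic. Below, $\eta\in(0,1/2)$ is a small constant, and the constants $C$ do not depend on it.

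STEP 1 (A random instance). Put $c_0=\eta$ and $c_j=\eta c_{j-1}^d$, so that $\sum_jc_j\le2\eta$. Draw independently
$$\Delta_j\sim\mathrm{Unif}[-c_j\rho_j,c_j\rho_j]^{d+1},\qquad0\le j\le R.$$
Set $\vartheta_j=\Delta_0+\dots+\Delta_j$ and $\vartheta_{-1}=0$. Let $h_j=\rho_j^{1/s}$. Put $h_{k,j}=h_j$ for private sites and $h_{k,j}=1$ for open sites.

Fix a smooth distribution function $F_\circ$ with bounded derivatives such that $F_\circ(y)=\tau+f_\circ y$ on $|y|\le d+2$, for some $f_\circ>0$. For $-1\le j\le R$, let $P_k^{(j)}$ have uniform covariates and conditional distribution function
$$F_k^{(j)}(y\mid x)=F_\circ(y)-f_\circ\sum_{0\le i\le j:\ b_k<\rho_i}\tilde x^\top\Delta_i\ g\Big(\frac{y-\tilde x^\top\vartheta_{i-1}}{h_{k,i}}\Big).\tag{B.3}$$

The $i$-th summand has $C^s$ norm at most $Cc_i\rho_ih_{k,i}^{-s}\le Cc_i$. Since $s\ge1$, this also bounds its derivative. For small $\eta$ it is supported in $|y|\le2$. So, for small $\eta$, (B.3) is a distribution function with density at least $f_\circ/2$ on $|y|\le d+2$. Parts 2 and 3 of Assumption 1 then hold for all $L\ge L_0(d,s,\tau)$.

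Because $\rho_i$ is nonincreasing, the indices in (B.3) form an initial segment $0,\dots,j'$, where $j'=-1$ if the sum is empty. For each $i\le j'$,
$$|\tilde x^\top(\vartheta_{j'}-\vartheta_{i-1})|\le C\eta\rho_i\le h_{k,i}/2.$$
Every factor $g$ therefore equals one at $y=\tilde x^\top\vartheta_{j'}$, and (B.3) equals $\tau$ there. The quantile parameter of $P_k^{(j)}$ is thus exactly $\vartheta_{j'}$.

For $j=R$, the target parameter is $\theta_0=\vartheta_R$, and
$$\|\theta_k-\theta_0\|\le\sum_{i:\ \rho_i\le b_k}\|\Delta_i\|\le C\eta b_k\le b_k.$$
Hence $(P_0^{(R)},\dots,P_K^{(R)})\in\mathcal M$ for every draw of the $\Delta_i$.

STEP 2 (A hybrid experiment). Let $\mathbb P_j$ be the joint law of $\Delta_0,\dots,\Delta_R$, the public randomness and the reports, when the records at site $k$ follow $P_k^{(j)}$. Let $\mathbb P_j^{[l]}$ be the same law with the reports restricted to the first $l$ rounds. Put
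$$T_j=\mathrm{TV}\big(\mathbb P_{j-1}^{[j]},\mathbb P_j^{[j]}\big).$$
This measures how much $j$ rounds reveal about $\Delta_j$. Clearly $T_0=0$. We claim that
$$T_j\le T_{j-1}+C\sqrt\eta,\qquad1\le j\le R.\tag{B.4}$$

Order the reports by round, and within a round by site. Let $A$ be the sum of conditional divergences in Lemma A.6 for the pair $(\mathbb P_{j-1}^{[j]},\mathbb P_j^{[j]})$, with $Z_0$ consisting of the $\Delta_i$ and the public randomness.

Let $\mathbb Q$ be the law in which the first $j-1$ rounds use records from $P_k^{(j-2)}$ and round $j$ uses records from $P_k^{(j-1)}$. The last round has the same transition under $\mathbb Q$ as under $\mathbb P_{j-1}^{[j]}$. Therefore
$$\mathrm{TV}\big(\mathbb Q,\mathbb P_{j-1}^{[j]}\big)\le T_{j-1}.\tag{B.5}$$

STEP 3 (The divergence under the hybrid). Only sites with $b_k<\rho_j$ contribute to $A$. For such a site, $P_k^{(j)}-P_k^{(j-1)}$ has density
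$$-2^{-d}f_\circ\,\tilde x^\top\Delta_j\ \psi_{h_{k,j}}(y-\tilde x^\top\vartheta_{j-1}).$$
We bound each Kullback–Leibler divergence by the $\chi^2$ divergence. At an open site, $h_{k,j}=1$ and the record densities are bounded below wherever they differ. Each report therefore contributes at most $Cc_j^2\rho_j^2$. At a private site, the output densities with respect to $\nu$ are bounded below and $\int\psi=0$. A report through $Q$ therefore contributes at most
$$Cc_j^2\rho_j^2\,\Gamma_{Q,h_j}(\vartheta_{j-1}).$$

Under $\mathbb Q$, condition on the public randomness, on $\Delta_0,\dots,\Delta_{j-2}$ and on the first $j-1$ rounds. These are jointly independent of $\Delta_{j-1}$. So $\vartheta_{j-1}$ is conditionally uniform on a cube of side $2c_{j-1}\rho_{j-1}$. For a given private site $k$, split this cube into congruent cubes of side $w$, with
$$\tfrac12c_{j-1}\big(\rho_{j-1}\wedge m_k^{-1/2}\big)\le w\le c_{j-1}\big(\rho_{j-1}\wedge m_k^{-1/2}\big).$$

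The site's channels in the first $j-1$ rounds are fixed by the conditioning, so Lemma A.4 applies to them on each small cube. In round $j$, its channels depend only on its own new reports. Moreover, by (B.3), its record law $P_k^{(j-1)}$ is affine in $\vartheta_{j-1}$, with a derivative of total variation at most $C$. So Lemma A.5 applies to round $j$ on each small cube. Together, the two lemmas bound the expected sum of $\Gamma_{Q,h_j}(\vartheta_{j-1})$ over the site's reports by
$$Cm_k\min\{1,h_j/w\}^d\le Cc_{j-1}^{-d}\,m_kD_k(\rho_j,\rho_{j-1}).$$

Summing over all sites and using (3.3), we find
$$\mathbb E_{\mathbb Q}A\le Cc_j^2c_{j-1}^{-d}\ \rho_j^2\sum_{k:\ b_k<\rho_j}m_kD_k(\rho_j,\rho_{j-1})\le C\eta^2.$$
Markov's inequality and (B.5) give $\mathbb P_{j-1}^{[j]}(A>\eta)\le T_{j-1}+C\eta$. Lemma A.6 with $a=\eta$ now proves (B.4).

STEP 4 (Conclusion). By (B.4), we can fix $\eta$ so small that $T_R\le1/8$. Under $\mathbb P_{R-1}$, the vector $\Delta_R$ is independent of $(\check\theta,\vartheta_{R-1})$. The event
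$$|\check\theta_l-\vartheta_{R,l}|\le c_R\rho_R/8$$
therefore has probability at most $1/8$ under $\mathbb P_{R-1}$, and at most $1/4$ under $\mathbb P_R$. The law $\mathbb P_R$ is a mixture of experiments from $\mathcal M$ with $\theta_0=\vartheta_R$. At least one of them satisfies the theorem with $c=c_R/8$. ∎

### B.3 PROOF OF COROLLARIES 4.1 AND 4.2

For equal sites, the condition $\delta^2I(\delta,\rho)\ge1$ is equivalent to the pair of conditions
$$\mathcal N\delta^2\ge1,\qquad\mathcal N\delta^{2+d/s}\ge(\rho\wedge m^{-1/2})^d.$$
The sequence (4.1) is nondecreasing, because $s(1+da)\ge(2s+d)a$ for $0\le a\le1/2$. Induction therefore gives $\rho_j=\mathcal N^{-a_j}\le m^{-1/2}$ for $j\ge1$. The one-round formula is the case $j=1$. For $s=1$,
$$\tfrac12-a_j=\big(\tfrac12-a_0\big)\Big(\frac d{d+2}\Big)^j,$$
and $\mathcal N^{1-2a_0}=K+1$ when $m\ge1$. This proves Corollary 4.1.

Now take an arbitrary configuration, and let $a_j$ solve (4.1) from $a_0=0$. We always have $\rho_j\ge\rho_\star$, with equality if $\rho_\star=1$. If $\rho_\star<1$ and $\delta\ge\rho_\star$, then
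$$I(\delta,\rho)\ge\rho_\star^{-2}\min\{1,\delta^{1/s}/\rho\}^d.$$
Induction gives $\rho_j\le\rho_\star^{2a_j}$, so $\rho_j=\rho_\star$ as soon as $a_j=1/2$. If instead $a_R<1/2$, Corollary 4.1 shows that $N$ single-user sites lose a factor of order $N^{1-2a_R}$.

It remains to find the first $j$ with $a_j=1/2$ when $s=2$. This equality holds exactly when $a_{j-1}\ge1/4$. For $d\le4$, we have $a_1=2/(d+4)\in[1/4,1/2)$, so the first such index is $2$. For $d\ge5$,
$$a_j=\min\Big\{\frac12,\ \frac2{d-4}\Big[\Big(\frac{2d}{d+4}\Big)^j-1\Big]\Big\}.$$
This is at least $1/4$ exactly when $\{2d/(d+4)\}^j\ge(d+4)/8$, which gives the stated value of $R^\star(d)$. ∎
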